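# Stochastic Inexact Newton Methods without Positive Definiteness: Dimension-Free Local Rates at Nonisolated Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Leary-Roseberry, Alger and Ghattas (arXiv:1905.06738) proved a linear-quadratic error bound for stochastic inexact Newton methods, assuming that a Tikhonov term makes every subsampled Hessian positive definite. We remove this assumption. Under a local error bound for the expected risk, we prove a bound of the same form in mean square, with no regularization. The solutions may be nonisolated, and the subsampled Hessians may be singular, indefinite and far from the true Hessian in operator norm. Only their variance along fixed directions is used, and no constant depends on the dimension. A low rank Newton step and a shifted Newton-Krylov step attain the bound, and a lower bound shows that its sampling and curvature terms are optimal up to absolute constants. Newton-MINRES and Newton-GMRES, with one additional stopping test, attain it up to a logarithm. We also prove linear and superlinear convergence of the iterates to a single solution.

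**Key words.** Stochastic optimization, nonconvex optimization, inexact Newton methods, Krylov methods, error bounds.

**AMS subject classifications.** 49M15, 65F10, 90C15, 90C26.

## 1. Introduction

The problem studied in this paper is

$$\min_{w\in\mathbb R^d}F(w)=\mathbb E[F_i(w)],$$

where $F_i$ is a smooth, possibly nonconvex loss attached to a random data point. At an iterate $w_k$, a stochastic Newton method averages gradients over a batch $X_k$ and Hessians over a batch $S_k$, obtaining $g_k$ and $H_k$. It then sets $w_{k+1}=w_k+\alpha_kp_k$. In an inexact method [3], the step need only satisfy the forcing condition

$$\|H_kp_k+g_k\|\le\eta_k\|g_k\|.\tag{1.1}$$

Building on [1], O'Leary-Roseberry, Alger and Ghattas [14, Theorem 3.1] showed for $\eta_k\le\|g_k\|$ that

$$\mathbb E_k\|w_{k+1}-w^*\|\le c_0+c_1\|w_k-w^*\|+c_2\|w_k-w^*\|^2.\tag{1.2}$$

They assume that every subsampled Hessian near $w^*$ is bounded below by $-\epsilon_HI$, and they add $\frac\gamma2\|w\|^2$ to the objective with $\gamma>\epsilon_H$. The constants are proportional to $1/(\gamma-\epsilon_H)$. Every sampled objective is thus made locally strongly convex. This leaves three difficulties unresolved.

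1. Individual losses can have large negative curvature even at a well conditioned minimizer of $F$. A value of $\gamma$ that dominates this curvature changes the solution.
2. Minimizers of overparametrized models are typically nonisolated, so the true Hessian is singular there.
3. When $d$ is large, $H_k$ can be accurate along each fixed direction and still be inaccurate in operator norm.

Other work addresses parts of this list. The local rates in expectation of [1] and of the more recent [15] assume positive definite subsampled Hessians. The high probability analyses [11, 12, 19] concern nondegenerate solutions and control the Hessian error in operator norm. Liu and Roosta [9] allow singular Hessians, with operator norm errors and a lower bound on the nonzero Hessian eigenvalues, in magnitude, at every point.

At nonisolated minima, fast local convergence with exact derivatives is known for cubic regularization [17, 21], for trust regions with truncated conjugate gradients [18], and for a regularized MINRES method [22]. The closest stochastic result that we know is that of Masiha et al. [10], for cubic regularization under a global Polyak-Łojasiewicz (PŁ) inequality. It assumes a matrix Bernstein condition, and its batch sizes grow with $\log d$.

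Here we prove (1.2) in the presence of all three difficulties. The quantity $\gamma-\epsilon_H$ is replaced by an error bound constant of $F$ itself, and the samples need only satisfy the two variance bounds already assumed in [14]. To our knowledge, no earlier local rate covers this setting.

Condition (1.1) alone cannot give such a result, because even the exact Newton step fails (Example 4.1). We therefore introduce a stability condition, which follows from (1.1) in the setting of [14]. We prove the rate under this condition (Theorem 3.2), and then analyze low rank and Krylov steps. Theorem 3.7 gives convergence of the whole sequence, and Theorem 4.2 gives the matching lower bound.

## 2. Background

Notation: $\|\cdot\|$ is the Euclidean or spectral norm, and $B_R(w)$ is an open ball. The batches have prescribed sizes $N_{X_k}$ and $N_{S_k}$. Each consists of independent samples drawn independently of the past. The two batches may depend on each other, so $S_k\subset X_k$ is allowed. We write $\mathbb E_k$ for expectation conditional on the past, and $\|Y\|_{L^2}=(\mathbb E_k\|Y\|^2)^{1/2}$. Krylov methods start from zero and run in exact arithmetic. If $g_k=0$, we take $p_k=0$.

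Let $F$ be twice continuously differentiable, and let $\mathcal Z=\{w:\nabla F(w)=0\}$. We denote by $w_k^*$ a measurably chosen point of $\mathcal Z$ nearest to $w_k$, and put

$$\delta_k=\|w_k-w_k^*\|.$$

Fix $\bar w\in\mathcal Z$ and $R>0$. The following assumptions are made for $w,z\in B_R(\bar w)$.

- **A1** (Smoothness of the expected risk) $\|\nabla^2F(w)\|\le L$ and $\|\nabla^2F(w)-\nabla^2F(z)\|\le M\|w-z\|$.
- **A2** (Gradient variance) $\mathbb E\nabla F_i(w)=\nabla F(w)$ and $\mathbb E\|\nabla F_i(w)-\nabla F(w)\|^2\le v^2$.
- **A3** (Hessian variance) $\mathbb E\nabla^2F_i(w)=\nabla^2F(w)$ and $\|\mathbb E[(\nabla^2F_i(w)-\nabla^2F(w))^2]\|\le\sigma^2$.
- **A4** (Error bound) $\|\nabla F(w)\|\ge\mu\operatorname{dist}(w,\mathcal Z)$, where $\mu>0$.

Assumption A4 holds near every nondegenerate stationary point. It also holds near every local minimizer around which the PŁ inequality holds [17]. Assumption A3 gives

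$$\|(H_k-\nabla^2F(w_k))u\|_{L^2}\le\frac{\sigma}{\sqrt{N_{S_k}}}\|u\|\quad\text{for each fixed }u.\tag{2.1}$$

It gives no such bound for a vector that depends on $S_k$, such as the step itself.

## 3. Inexact Newton Methods

Fix a threshold $\theta>0$, and let $(\lambda_i,u_i)$ be orthonormal eigenpairs of $H_k$. Define

$$P_k=\sum_{|\lambda_i|<\theta}u_iu_i^T,\qquad p_k^\dagger=-\sum_{|\lambda_i|\ge\theta}\frac{u_i^Tg_k}{\lambda_i}u_i.$$

The Krylov methods below do not compute either object.

**Definition 3.1 (Stable step).** Let $K\ge0$. The step $p_k$ is *$K$-stable* with forcing term $\eta_k$ if

$$\theta\|p_k-p_k^\dagger\|\le\eta_k\|g_k\|+K\|P_kg_k\|.\tag{3.1}$$

If $H_k$ has no eigenvalue in $(-\theta,\theta)$, then every step satisfying (1.1) is $0$-stable.

**Theorem 3.2 (Local convergence without positive definiteness).** *Suppose that A1–A4 hold, and assume that*

*(a) $w_k\in B_{R/2}(\bar w)$, $0<\theta\le\mu/2$, and $\alpha_k\in(0,1]$ is chosen before sampling;*

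*(b) $p_k$ is $K$-stable with $0\le\eta_k\le\min\{1,\|g_k\|\}$.*

*Then*

$$\|\delta_{k+1}\|_{L^2}\le\|w_{k+1}-w_k^*\|_{L^2}\le c_0+c_1\delta_k+c_2\delta_k^2,\tag{3.2}$$

*where*

$$
\begin{aligned}
c_0&=\frac{\alpha_k(K+3)\,v}{\theta\sqrt{N_{X_k}}},\\
c_1&=1-\alpha_k+\frac{2\alpha_k(K+1)\,\sigma}{\theta\sqrt{N_{S_k}}},\\
c_2&=\frac{\alpha_k}{\theta}\Big(\tfrac32(K+1)M+L^2\Big).
\end{aligned}
$$

The proof is in Appendix A.1. The constant $c_0$ accounts for gradient sampling, $c_1$ for damping and Hessian sampling, and $c_2$ for nonlinearity and the forcing term. No event is excluded from the expectation.

Under the hypotheses of [14], the regularized objective satisfies A4 with $\mu=\gamma-\epsilon_H$, and $P_k=0$ for $\theta=\mu/2$. Theorem 3.2 then applies to the steps considered there, with $\eta_k\le1$. It gives a bound of the form (1.2) in mean square, and the damping term no longer carries the factor $L/(\gamma-\epsilon_H)$.

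In general, $H_k$ may have many spurious eigenvalues near zero. The proof shows that their eigenvectors are nearly orthogonal to $w_k-w_k^*$ in mean square. A stable step does not amplify the gradient too much in those directions.

In what follows we abbreviate

$$\mathcal E_k=\frac{v}{\sqrt{N_{X_k}}}+\frac{2\sigma}{\sqrt{N_{S_k}}}\delta_k+\frac32M\delta_k^2.$$

### 3.1. Low rank Newton methods

The simplest stable step is $p_k^\dagger$, which inverts a low rank approximation of $H_k$ on its range. Related spectral truncations appear in [4, 14].

**Corollary 3.3 (Local convergence of low rank Newton).** *Suppose that A1–A4 hold, $w_k\in B_{R/2}(\bar w)$ and $\theta\le\mu/2$. Then*

$$\|w_k+p_k^\dagger-w_k^*\|_{L^2}\le\mathcal E_k/\theta.$$

This is contained in Lemma A.3. In the low rank bound of [14], the linear coefficient includes $\gamma$ and the first discarded eigenvalue. Here it tends to zero as the Hessian batch grows.

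### 3.2. Inexact Newton-Krylov methods

Let $p^{(j)}$ minimize $\|H_kp+g_k\|$ over $\operatorname{span}\{g_k,H_kg_k,\dots,H_k^{j-1}g_k\}$, and let $\rho_j$ be the minimum. These are the iterates of both MINRES and unrestarted GMRES. They are uniquely defined up to the first index $j_{\max}$ at which $p^{(j)}$ is a least squares solution of the Newton system. Put

$$\omega(x)=x\log\big(4\max\{1,\|g_k\|/x\}\big),\qquad\omega(0)=0.$$

This function is increasing, and $\omega(x)\ge x$.

#### 3.2.1. Local convergence rates

The next lemma is deterministic. It assumes neither a spectral gap nor a bound on $\|H_k\|$.

**Lemma 3.4 (Stability of early MINRES iterates).** *Let $H_k$ be any symmetric matrix, $g_k\ne0$ and $\theta>0$. Put $m=\|P_kg_k\|$, and let $j_*$ be the first index with $\rho_{j_*}\le5m$. Then $j_*\le j_{\max}$, and*

$$\theta\|p^{(j)}-p_k^\dagger\|\le900\,\omega(\max\{\rho_j,5m\}),\qquad0\le j\le j_*.$$

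Appendix A.2 proves the lemma and shows that its logarithm cannot be removed. The idea of testing the residual polynomial against a copy with one root removed comes from the regularization theory of Nemirovskii [13] and Hanke [5]. For indefinite operators, Hanke treats the modified method MR-II; see [6, 7] for the behavior of MINRES itself. Our test polynomial also inserts a root on the opposite side of the origin.

The index $j_*$ is not observed, and later iterates can be very inaccurate. Algorithm 1 therefore adds to (1.1) a comparison test of the type introduced by Lepskii [8]. The test needs no further Hessian-vector products.

> **Algorithm 1: Safeguarded MINRES or GMRES step**
>
> Given $H_k$, $g_k$, $\eta_k$ and $\theta$, for $j=0,1,2,\dots$:
>
> 1. Compute $p^{(j)}$ and $\rho_j$.
> 2. If $\theta\|p^{(j)}-p^{(i)}\|>1800\,\omega(\rho_i)$ for some $i<j$, return $p_k=p^{(j-1)}$.
> 3. If $\rho_j\le\eta_k\|g_k\|$ or $j=j_{\max}$, return $p_k=p^{(j)}$.

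**Theorem 3.5 (Local convergence of Newton-MINRES and Newton-GMRES).** *Suppose that A1–A4 hold, $w_k\in B_{R/2}(\bar w)$ and $\alpha_k=1$.*

*(i) Let $p_k$ be computed by Algorithm 1 with $\theta\le\mu/2$ and $0\le\eta_k\le\min\{1,\|g_k\|\}$. For every $\varepsilon\in(0,1]$, the bound (3.2) holds with*

$$c_0=\frac{C\Lambda v}{\theta\sqrt{N_{X_k}}},\qquad c_1=\frac C\theta\Big(\frac{\Lambda\sigma}{\sqrt{N_{S_k}}}+\varepsilon L\Big),\qquad c_2=\frac{C\Lambda(M+L^2)}\theta,$$

*where $\Lambda=\log(4/\varepsilon)$ and $C$ is an absolute constant.*

*(ii) Let $\beta\in(0,1)$. With conditional probability at least $1-\beta$, the following holds for every $\tau\ge5\mathcal E_k/\sqrt\beta$. Unmodified MINRES reaches $\rho_j\le\tau$, and the first such iterate satisfies*

$$\|w_k+p^{(j)}-w_k^*\|\le1801\,\omega(\tau)/\mu.$$

The proof is in Appendix A.3. The parameter $\varepsilon$ belongs only to the analysis. For example, $\varepsilon=1/N_{S_k}$ gives $\Lambda=\log(4N_{S_k})$. Part (ii) shows that the safeguard and the threshold can both be dropped if the tolerance stays above the noise level.

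#### 3.2.2. Removing the logarithm with complex shifts

A different use of the same Krylov spaces gives a stable step. We replace the real Tikhonov shift by an average over complex shifts. The resulting rational filter is familiar from contour integral eigensolvers [20].

**Proposition 3.6 (Shifted Newton-Krylov step).** *Let $0<\eta_k\le1$ and $n=\lceil\log_4(2/\eta_k)\rceil$. For $l=1,\dots,n$, let $x_l\in\mathbb C^d$ satisfy*

$$\|(H_k+\gamma_lI)x_l+g_k\|\le\frac{\eta_k}{4n}\|g_k\|,\qquad\gamma_l=\frac\theta2\exp\Big(\frac{\mathrm i\pi(2l-1)}{2n}\Big).$$

*Then $p_k=\frac1n\sum_l\operatorname{Re}x_l$ is $2$-stable.*

The proof is in Appendix A.4. The shifted matrices are nonsingular and generate the same Krylov spaces as $H_k$. One Lanczos run therefore serves all $n$ systems, and residual norms certify the step. This gives a matrix-free method to which Theorem 3.2 applies with $K=2$.

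### 3.3. Convergence of the iterates and costs

A bound such as (3.2) does not by itself keep the iterates in the region where it applies. Because it controls $\|w_{k+1}-w_k^*\|$, however, it also limits their drift along $\mathcal Z$.

**Theorem 3.7 (Convergence to a single solution).** *Suppose that A1–A4 hold, $\theta\le\mu/2$, $\alpha_k=1$ and $\eta_k\le\min\{1,\|g_k\|\}$. Let the steps be $K$-stable for a fixed $K$, or be computed by Algorithm 1. There are $N_0$ and $C_1$, depending only on $\sigma,L,M,\theta,R,K$, with the following property. If $N_{S_k}\ge N_0$ for all $k$, then $w_k$ converges to a point $w_\infty\in\mathcal Z$ on an event $\Omega$ with*

$$\Pr(\Omega)\ge1-C_1\Big(\|w_0-\bar w\|+\sum_{k\ge0}\frac v{\sqrt{N_{X_k}}}\Big).$$

*Moreover:*

*(i) If $N_{X_k}\ge4^kN_{X_0}$, then*

$$\big(\mathbb E[\|w_k-w_\infty\|^2\mathbf 1_\Omega]\big)^{1/2}\le C_12^{-k}\big(\delta_0+v/\sqrt{N_{X_0}}\big).$$

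*(ii) If $N_{S_k}\to\infty$ and $N_{X_k}^{1/k}\to\infty$, then $\|w_k-w_\infty\|^{1/k}\to0$ almost surely on $\Omega$.*

*For $K$-stable steps one can take $N_0=256(K+1)^2\sigma^2/\theta^2$.*

The proof is in Appendix A.5. With $\theta=\mu/2$, a fixed Hessian batch of size $O(1+\sigma^2/\mu^2)$ thus suffices for linear convergence in any dimension.

The number of Krylov iterations does depend on $\|H_k\|$. Suppose that $\|H_k\|\le\kappa\theta$ with $\kappa>1$, and that $\eta_k>0$. The Chebyshev residual polynomial in $\lambda^2$ for $[\theta^2,\kappa^2\theta^2]$ is bounded by one on $(-\theta,\theta)$, so

$$\rho_{2n}\le m+2\mathrm e^{-2n/\kappa}\|g_k\|.$$

After $2\lceil\frac\kappa2\log(4/\eta_k)\rceil$ iterations, the residual is therefore at most $\max\{2m,\eta_k\|g_k\|\}$. By then either (1.1) holds or $j_*$ has been reached. Algorithm 1 may be cut off there, after the test in line 2, and the proof of Theorem 3.5(i) is unchanged.

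## 4. Sharpness of the Results

We first show why a condition such as (3.1) is needed.

**Example 4.1 (Exact solves fail).** Let

$$F_i(w)=\tfrac12(w-\bar w)^T(I+D_i)(w-\bar w),$$

where $D_i$ is diagonal with independent entries uniform on $[-2,2]$. With $R=3$, A1–A4 hold in every dimension with $\mu=L=1$, $M=0$, $\sigma^2=4/3$ and $v^2=12$.

Take $w_k=\bar w+d^{-1/2}(1,\dots,1)^T$. The exact subsampled Newton step satisfies (1.1) with $\eta_k=0$. Even with the exact gradient, it gives

$$\|w_{k+1}-\bar w\|^2=\frac1d\sum_{j=1}^d\Big(\frac{\zeta_j}{1+\zeta_j}\Big)^2,$$

where the $\zeta_j$ are independent means of $N_{S_k}$ uniform variables. Their density is positive near $-1$, so the summands have infinite mean. For every fixed $N_{S_k}$, the error tends to infinity in probability as $d\to\infty$.

In this example $\|H_k-\nabla^2F\|\to2\mu$ in probability, so the Hessian error is not small in operator norm. The hypotheses of [14] require $\gamma>1$, which moves the minimizer to $\bar w/(1+\gamma)$. Theorem 3.2 gives an error of order $N_{X_k}^{-1/2}+N_{S_k}^{-1/2}$ for the original problem, uniformly in $d$.

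**Theorem 4.2 (Lower bound).** *Let $v,\mu,\delta>0$ and $\sigma,M\ge0$ satisfy $v/\sqrt{N_X}\le\mu\delta$, $\sigma/\sqrt{N_S}\le\mu$ and $M\delta\le\mu$. There are two problems on $\mathbb R$ that satisfy A1–A4 with $L=4\mu$, each with a unique stationary point $w^*$ within $\delta$ of $w_k=0$, such that the following holds. Every rule that computes $w_{k+1}$ from $N_X$ sample gradients and $N_S$ sample Hessians at $w_k$ has, on one of the two problems,*

$$\mathbb E|w_{k+1}-w^*|\ge\frac1{32\mu}\Big(\frac v{\sqrt{N_X}}+\frac{\sigma\delta}{\sqrt{N_S}}+M\delta^2\Big).$$

The proof, in Appendix A.6, uses Le Cam's two-point method. With $\theta=\mu/2$, Corollary 3.3 matches all three terms. So does the shifted Krylov step, apart from the term $L^2\delta_k^2/\theta$ caused by the choice of forcing. The theorem concerns a single step. It does not restrict methods that reuse earlier samples, such as Hessian averaging [12, 15].

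## 5. Conclusion

The linear-quadratic behavior of stochastic Newton methods does not require positive definite samples, an isolated solution, or operator norm accuracy of the Hessian. An error bound and second moments suffice, provided the linear solver treats small eigenvalues stably.

The results are local. They apply to saddle points satisfying A4 as well as to minimizers, so reaching a minimizer from a remote starting point needs a separate mechanism. The mean square bounds require a lower estimate of $\mu$. The numerical constants for MINRES are conservative, and we have not analyzed conjugate gradients with a negative curvature exit.

## Appendix A. Local Convergence Rate Estimates

In Lemmas A.1–A.3, we assume A1–A4, $w_k\in B_{R/2}(\bar w)$ and $\theta\le\mu/2$. Then $\|w_k^*-\bar w\|\le2\|w_k-\bar w\|<R$. Write $e_k=w_k-w_k^*$ and $H^*=\nabla^2F(w_k^*)$. Let $W$ be the span of the eigenvectors of $H^*$ whose eigenvalues have magnitude at least $\mu$.

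For minimizers, the first lemma reflects the equivalence of the error bound and the Morse-Bott property [17]. We give a direct proof for stationary points.

**Lemma A.1.** *The vector $e_k$ belongs to $W$.*

*Proof.* Let $u$ be a unit eigenvector of $H^*$ with eigenvalue $\lambda$, where $|\lambda|<\mu$. For small real $t$, let $z_t\in\mathcal Z$ be nearest to $w_k^*+tu$. Then $\|z_t-w_k^*\|\le2|t|$. By A4 and Taylor's theorem,

$$\|w_k^*+tu-z_t\|\le\frac{|\lambda|}\mu|t|+O(t^2).\tag{A.1}$$

Also $0=\nabla F(z_t)=H^*(z_t-w_k^*)+O(t^2)$. If $\lambda\ne0$, this gives $u^T(z_t-w_k^*)=O(t^2)$. The left side of (A.1) is then at least $|t|-O(t^2)$, a contradiction.

Hence $\lambda=0$, and (A.1) gives $z_t=w_k^*+tu+O(t^2)$. Since $w_k^*$ is nearest to $w_k$,

$$\|e_k\|^2\le\|w_k-z_t\|^2=\|e_k\|^2-2t\,u^Te_k+O(t^2).$$

Both signs of $t$ are allowed, so $u^Te_k=0$. ∎

The next lemma is a mean square form of the Davis-Kahan argument [2]. As in [1], the Hessian error is applied only to fixed vectors.

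**Lemma A.2.** *Put $s=\sigma/\sqrt{N_{S_k}}+M\delta_k$. Every fixed $u\in W$ satisfies $\|P_ku\|_{L^2}\le s\|u\|/(\mu-\theta)$.*

*Proof.* Let $a\le1$ be the supremum of $\|P_ku\|_{L^2}$ over fixed $u\in W$ with $\|u\|\le1$. Such a $u$ equals $H^*u'$ for a fixed $u'\in W$ with $\|u'\|\le1/\mu$. Since $P_k$ commutes with $H_k$,

$$P_ku=H_kP_ku'-P_k(H_k-H^*)u'.$$

The first term has norm at most $\theta\|P_ku'\|$. By (2.1) and A1, the second has $L^2$ norm at most $s\|u'\|$. Therefore $a\le(\theta a+s)/\mu$, which is the claim. ∎

**Lemma A.3.** *There is a random variable $Y_k$ such that*

$$\|Y_k\|_{L^2}\le\mathcal E_k,\qquad\|P_kg_k\|\le Y_k,\qquad\theta\|e_k+p_k^\dagger\|\le Y_k.$$

*Proof.* Let $b=g_k-H_ke_k$ and $Y_k=\|b\|+\theta\|P_ke_k\|$. Decompose

$$b=[g_k-\nabla F(w_k)]-[H_k-\nabla^2F(w_k)]e_k+[\nabla F(w_k)-\nabla^2F(w_k)e_k].$$

By A2, (2.1) and A1, the three terms have $L^2$ norms at most $v/\sqrt{N_{X_k}}$, $\sigma\delta_k/\sqrt{N_{S_k}}$ and $M\delta_k^2/2$. Since $\mu-\theta\ge\theta$, Lemmas A.1 and A.2 give $\theta\|P_ke_k\|_{L^2}\le s\delta_k$. Adding these bounds proves the first inequality.

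The second follows from $P_kg_k=P_kb+H_kP_ke_k$. For the third, let $Q$ be the pseudoinverse of $(I-P_k)H_k$. Then $\|Q\|\le1/\theta$, $QH_k=I-P_k$ and $p_k^\dagger=-Qg_k$. Hence $e_k+p_k^\dagger=P_ke_k-Qb$. ∎

### A.1. Proof of Theorem 3.2

The function $\min\{x,x^2\}$ is increasing and $2$-Lipschitz on $[0,\infty)$. Since $\|\nabla F(w_k)\|\le L\delta_k$,

$$\eta_k\|g_k\|\le\min\{\|g_k\|,\|g_k\|^2\}\le L^2\delta_k^2+2\|g_k-\nabla F(w_k)\|.\tag{A.2}$$

We have $w_{k+1}-w_k^*=(1-\alpha_k)e_k+\alpha_k(e_k+p_k)$. By (3.1) and Lemma A.3,

$$\|w_{k+1}-w_k^*\|\le(1-\alpha_k)\delta_k+\frac{\alpha_k}\theta\big((K+1)Y_k+\eta_k\|g_k\|\big).$$

Insert (A.2) and take $L^2$ norms. The first inequality in (3.2) holds because $w_k^*\in\mathcal Z$. ∎

### A.2. Proof of Lemma 3.4

We drop the index $k$ and put $G=\|g\|$. Let $\Pi_j$ denote the real polynomials of degree at most $j$, and define

$$\langle r,s\rangle=\sum_i(u_i^Tg)^2r(\lambda_i)s(\lambda_i).$$

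The weights sum to $G^2$, and those with $|\lambda_i|<\theta$ sum to $m^2$. Write $p^{(j)}=-\varphi_j(H)g$ and $q_j(\lambda)=1-\lambda\varphi_j(\lambda)$. Then $q_j$ minimizes $\langle q,q\rangle$ over $q\in\Pi_j$ with $q(0)=1$, and the minimum is $\rho_j^2$. Consequently

$$\langle q_j,\lambda s\rangle=0\quad(s\in\Pi_{j-1}),\qquad\langle q_j,r\rangle=\rho_j^2\quad(r\in\Pi_j,\ r(0)=1).\tag{A.3}$$

The index $j_{\max}$ is the number of distinct nonzero eigenvalues with positive weight. The residual at that index is the component of $g$ in $\ker H$. Thus $\rho_{j_{\max}}\le m$, and $j_*\le j_{\max}$.

**Step 1: The roots.** The roots of $q_j$ are the harmonic Ritz values [16]. We derive what we need without assuming that $H$ is invertible.

For $j\le j_{\max}$, the form $\langle\lambda r,\lambda s\rangle$ is an inner product on $\Pi_{j-1}$. Let $\psi_0,\psi_1,\dots$ be its orthonormal polynomials. Define an operator on $\Pi_{j-1}$ by $\mathcal Cs=(s-s(0)q_j)/\lambda$. By (A.3), $\langle\lambda\mathcal Cs,\lambda r\rangle=\langle s,\lambda r\rangle$. In the orthonormal basis, $\mathcal C$ therefore has the symmetric matrix

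$$Z_j=[\langle\psi_i,\lambda\psi_l\rangle]_{0\le i,l<j}.$$

In the monomial basis, $\mathcal C$ is a companion matrix, and $\det(I-x\mathcal C)=q_j(x)$. Hence

$$q_j(\lambda)=\prod_{i=1}^j(1-z_i\lambda),$$

where $z_1\ge\dots\ge z_j$ are the eigenvalues of $Z_j$, some possibly zero. Since $Z_{j-1}$ is a principal submatrix of $Z_j$, the eigenvalues for consecutive indices interlace.

For any product $q=\prod_i(1-z_i\lambda)$ with real $z_i$, put

$$a=\sum_iz_i,\qquad b=\Big(\sum_iz_i^2\Big)^{1/2},\qquad t(q)=|a|+b.$$

An additional factor $1-z\lambda$ increases $t$ by at most $2|z|$. For complex $\lambda$ we have $|1-z\lambda|^2\le\exp(-2z\operatorname{Re}\lambda+z^2|\lambda|^2)$. Multiplying these inequalities gives, for $U>0$,

$$|q(\lambda)|\le\mathrm e\qquad\text{if }U\ge t(q)\text{ and }|\lambda|\le1/U.\tag{A.4}$$

**Step 2: Iterates before $j_*$.** We show that

$$t(q_j)\le\frac8\theta\log\frac{4G}{\rho_j}\qquad\text{if }\rho_j>5m.\tag{A.5}$$

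Write $q=q_j$ and $t=t(q)$. We may assume $t>0$. Replacing $H$ by $-H$ if necessary, we may also assume $a\ge0$, so that $z_1>0$. Define

$$r(\lambda)=(1+t\lambda)\prod_{i\ge2}(1-z_i\lambda).$$

Then $r\in\Pi_j$ and $r(0)=1$. We claim that

$$q(\lambda)r(\lambda)\le9\,\mathrm e^{-t|\lambda|/4}\qquad\text{for all real }\lambda.\tag{A.6}$$

The product $qr$ equals $(1+t\lambda)(1-z_1\lambda)$ times a square. It is therefore nonpositive outside $(-1/t,1/z_1)$. Inside this interval, $z_i\lambda<1$ for all $i$, so

$$0<q(\lambda)\le\mathrm e^{-a\lambda},\qquad0<r(\lambda)\le(1+t\lambda)\,\mathrm e^{-a\lambda+z_1\lambda}.$$

Put $x=t|\lambda|$. If $-1/t<\lambda\le0$, then $x<1$ and

$$qr\le(1-x)\mathrm e^{2x}\le\mathrm e^x\le9\mathrm e^{-x/4}.$$

If $0<\lambda<1/z_1$, use the inequality $\log(1-y)\le-y-\frac{y^2}{2(1+|y|)}$, valid for $y<1$. Since $|z_i|\le b$, it gives

$$\log q(\lambda)\le-a\lambda-\frac{b^2\lambda^2}{2(1+b\lambda)}\le-a\lambda-\frac{b\lambda}2+\frac12.$$

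Therefore

$$qr\le\mathrm e^{3/2}(1+x)\mathrm e^{-x/2}\le4\mathrm e^{3/4}\mathrm e^{-x/4}\le9\mathrm e^{-x/4}.$$

This proves (A.6). Now (A.3) yields $\rho_j^2\le9m^2+9\mathrm e^{-t\theta/4}G^2$. Since $m<\rho_j/5$, we obtain $\mathrm e^{t\theta/8}\le15G/(4\rho_j)$, which proves (A.5).

**Step 3: One further iteration.** Let $1\le j\le j_*$, and put

$$T=\frac8\theta\log\frac{4G}{\rho_{j-1}}.$$

Then $T>1/\theta$, and $t(q_{j-1})\le T$ by (A.5). We show that $t(q_j)\le61T$.

Suppose that $q_j=sh$, where $h$ consists of one or two of the $j$ factors and $s$ consists of the others. Let $U\ge\max\{t(s),T\}$. We claim that

$$\text{some factor }1-z\lambda\text{ of }h\text{ has }|z|<9U/4.\tag{A.7}$$

Otherwise $|h|\ge5/4$ for real $|\lambda|\ge1/U$. Since $s\in\Pi_{j-1}$ and $s(0)=1$, we have $\langle s,s\rangle\ge\rho_{j-1}^2$. By (A.4) and $1/U<\theta$, the eigenvalues with $|\lambda|<1/U$ contribute at most $\mathrm e^2m^2$ to this sum. Hence

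$$\rho_j^2\ge\frac{25}{16}\big(\rho_{j-1}^2-\mathrm e^2m^2\big)\ge\frac{25-\mathrm e^2}{16}\rho_{j-1}^2>\rho_{j-1}^2.$$

This contradicts the monotonicity of the residuals and proves (A.7).

For $j=1$, take $s=1$ and $U=T$ to obtain $t(q_1)\le9T/2$.

For $j\ge2$, let $y_1\ge\dots\ge y_{j-1}$ be the eigenvalues of $Z_{j-1}$, and take $s=\prod_{i=2}^{j-1}(1-z_i\lambda)$. Interlacing gives $y_i\le z_i\le y_{i-1}$ for $2\le i\le j-1$. The sum of these $z_i$ therefore lies between $\sum_iy_i-y_1$ and $\sum_iy_i-y_{j-1}$, and has magnitude at most $T$. Matching each positive $z_i$ with $y_{i-1}$, and each negative $z_i$ with $y_i$, shows that their squares sum to at most $\sum_iy_i^2$. Thus $t(s)\le2T$.

By (A.7), one of $z_1,z_j$ has magnitude below $9T/2$. Move its factor into $s$, after which $t(s)\le11T$. By (A.7) again, the other has magnitude below $99T/4$. Therefore $t(q_j)\le11T+99T/2\le61T$.

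**Step 4: The error.** Keep $1\le j\le j_*$, and put $U=61T$. There are three ranges of $\lambda$.

- For $|\lambda|\le1/U$, (A.4) and the maximum principle give $|\varphi_j(\lambda)|\le(1+\mathrm e)U\le4U$.
- For $1/U<|\lambda|<\theta$, we have $|\varphi_j(\lambda)|\le U(1+|q_j(\lambda)|)$.
- For $|\lambda|\ge\theta$, we have $|\varphi_j(\lambda)-1/\lambda|=|q_j(\lambda)/\lambda|\le U|q_j(\lambda)|$.

Together these give $\|p^{(j)}-p^\dagger\|\le U(\rho_j+4m)$. Let $x=\max\{\rho_j,5m\}$, so that $x\le\rho_{j-1}\le G$. Then

$$\theta\|p^{(j)}-p^\dagger\|\le488\cdot\frac95\,x\log\frac{4G}{\rho_{j-1}}\le900\,\omega(x).$$

For $j=0$, the lemma follows from $\theta\|p^\dagger\|\le G=\rho_0$. ∎

*Remark (The logarithm is necessary).* Let $\theta=1/2$, $0<m<1/2$ and $n\ge\log(1/m)$. Let $H$ have the eigenvalue $0$ with weight $m^2$, and the $n$ Chebyshev nodes of $[1,3]$ with weight $1/n$ each. The eigenvalues of $Z_j$ lie in $[1/3,1]$, so the error in $\ker H$ is $m\varphi_j(0)=m\sum_iz_i\ge mj/3$.

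For $j<n$, discrete orthogonality of the Chebyshev polynomials $T_i$ bounds the residual on $[1,3]$ below by $(1+2\sum_{i=1}^jT_i(2)^2)^{-1/2}\ge4^{-j}$. The error there is thus at least $4^{-j}/3$. Every iterate therefore has error at least a constant times $m\log(1/m)$.

### A.3. Proof of Theorem 3.5

Put $G=\|g_k\|$. Lemma A.3 gives $m\le Y_k$. If $G=0$, then $p_k=p_k^\dagger=0$ and the bounds on $p_k-p_k^\dagger$ below are trivial.

(i) If $i<j\le j_*$, then $\rho_i\ge\max\{\rho_j,5m\}$. Lemma 3.4, applied at $i$ and at $j$, gives $\theta\|p^{(j)}-p^{(i)}\|\le1800\,\omega(\rho_i)$. So line 2 of Algorithm 1 rejects no iterate with $j\le j_*$.

Let $J$ be the returned index. If $J<j_*$, the algorithm stopped on the forcing condition. Then $5m<\rho_J\le\eta_kG$, and

$$\theta\|p_k-p_k^\dagger\|\le900\,\omega(\eta_kG).$$

If $J\ge j_*$, then either $J=j_*$ or $p^{(J)}$ passed the comparison with $p^{(j_*)}$. Hence

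$$\theta\|p_k-p_k^\dagger\|\le(1800+900)\,\omega(5m).$$

In both cases, $\theta\|p_k-p_k^\dagger\|\le2700\,\omega(5Y_k+\eta_kG)$.

Next, $\omega(x)\le\Lambda x+\varepsilon G$ for all $x\ge0$. For $x\ge\varepsilon G$ this is immediate. For $0<x<\varepsilon G$, it follows from $\omega(x)=\Lambda x+x\log(\varepsilon G/x)$. With Lemma A.3, we obtain

$$\theta\|e_k+p_k\|\le Y_k+2700\big(5\Lambda Y_k+\Lambda\eta_kG+\varepsilon G\big).$$

Now use (A.2), $G\le L\delta_k+\|g_k-\nabla F(w_k)\|$ and $\varepsilon\le1\le\Lambda$, and take $L^2$ norms.

(ii) Apply the lemmas with $\theta=\mu/2$. By Markov's inequality, $Y_k\le\mathcal E_k/\sqrt\beta$ with conditional probability at least $1-\beta$. On this event $5m\le5Y_k\le\tau$, so the first index with $\rho_j\le\tau$ is at most $j_*$. Lemmas 3.4 and A.3 give

$$\|e_k+p^{(j)}\|\le\frac2\mu\Big(\frac\tau5+900\,\omega(\tau)\Big)\le\frac{1801}\mu\,\omega(\tau).\qquad∎$$

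### A.4. Proof of Proposition 3.6

Put $\vartheta=\theta/2$. The numbers $-\gamma_l$ and their conjugates are the roots of $\lambda^{2n}+\vartheta^{2n}$. Logarithmic differentiation gives, for real $\lambda$,

$$f(\lambda):=\frac1n\sum_{l=1}^n\operatorname{Re}\frac1{\lambda+\gamma_l}=\frac{\lambda^{2n-1}}{\lambda^{2n}+\vartheta^{2n}}.$$

We have $|f|\le1/\vartheta$ on $\mathbb R$, and $|f(\lambda)-1/\lambda|\le4^{-n}/\theta$ for $|\lambda|\ge\theta$. Since $4^{-n}\le\eta_k/2$,

$$\theta\|f(H_k)g_k+p_k^\dagger\|\le2\|P_kg_k\|+\tfrac12\eta_k\|g_k\|.$$

Also $\operatorname{Im}\gamma_l\ge\vartheta\sin(\pi/(2n))\ge\theta/(2n)$, so $\|(H_k+\gamma_lI)^{-1}\|\le2n/\theta$. The residual conditions then give

$$\theta\|p_k+f(H_k)g_k\|\le\tfrac12\eta_k\|g_k\|.$$

The triangle inequality gives (3.1) with $K=2$. ∎

### A.5. Proof of Theorem 3.7

Put $v_k=v/\sqrt{N_{X_k}}$, $y_0=\delta_0$ and $y_{k+1}=\|w_{k+1}-w_k^*\|$. Then $\delta_k\le y_k$ and $\|w_{k+1}-w_k\|\le y_k+y_{k+1}$.

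By Theorem 3.2 or Theorem 3.5(i), for each $a\in(0,1)$ there are constants $C_a$, $N_a$ and $r_a>0$ such that

$$\|y_{k+1}\|_{L^2}\le C_av_k+a\,y_k\quad\text{if }w_k\in B_{R/2}(\bar w),\ \delta_k\le r_a,\ N_{S_k}\ge N_a.\tag{A.8}$$

To see this, make $c_1\le a/2$ and $c_2r_a\le a/2$. For Algorithm 1, choose $\varepsilon$ before $N_a$. Take $N_0=N_{1/4}$, which gives the stated value for stable steps.

Let $r=\min\{r_{1/4},R/2\}$, and define

$$\Omega_k=\Big\{\|w_0-\bar w\|+2\sum_{i\le k}y_i<r\Big\},\qquad\Omega=\bigcap_k\Omega_k.$$

Let $\Omega_{-1}$ be the sure event. The event $\Omega_k$ is determined before the batches of step $k$ are drawn, and (A.8) applies on it with $a=1/4$. Thus $x_k=(\mathbb E[y_k^2\mathbf 1_{\Omega_{k-1}}])^{1/2}$ satisfies

$$x_{k+1}\le C_{1/4}v_k+\tfrac14x_k,\qquad\sum_kx_k\le\tfrac43\Big(\delta_0+C_{1/4}\sum_kv_k\Big).\tag{A.9}$$

Outside $\Omega$, considering the first $k$ at which $\Omega_k$ fails shows that

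$$\|w_0-\bar w\|+2\sum_ky_k\mathbf 1_{\Omega_{k-1}}\ge r.$$

Markov's inequality, (A.9) and $\delta_0\le\|w_0-\bar w\|$ give the probability bound.

On $\Omega$, the series $\sum_ky_k$ converges. The iterates therefore converge, their limit lies in the closed set $\mathcal Z$, and

$$\|w_k-w_\infty\|\le2\sum_{i\ge k}y_i.\tag{A.10}$$

For (i), we have $v_k\le2^{-k}v_0$. Induction in (A.9) gives $x_k\le2^{-k}(\delta_0+4C_{1/4}v_0)$. The claim follows from (A.10) and Minkowski's inequality.

For (ii), fix $a\in(0,1/2)$, and take $n$ so large that $N_{S_k}\ge N_a$ for $k\ge n$. For $k\ge n$, put

$$\Omega_{n,k}=\Omega_k\cap\{\delta_i\le r_a\text{ for }n\le i\le k\}.$$

The growth of $N_{X_k}$ implies $\sum_ka^{-k}v_k<\infty$. Iterating (A.8) on these events therefore gives $\mathbb E[y_{k+1}\mathbf 1_{\Omega_{n,k}}]=O(a^k)$. It follows that $\sum_k(2a)^{-k}y_k<\infty$ almost surely on $\bigcap_{k\ge n}\Omega_{n,k}$.

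These intersections cover $\Omega$ as $n\to\infty$, because $\delta_k\to0$ on $\Omega$. By (A.10), $\limsup_k\|w_k-w_\infty\|^{1/k}\le2a$ almost surely on $\Omega$. Let $a\to0$ along a sequence. ∎

### A.6. Proof of Theorem 4.2

Put $a=v/(2\sqrt{N_X})$ and $b=\sigma/(2\sqrt{N_S})$. Define $\chi$ by $\chi(0)=0$ and $\chi'(w)=\max\{-\delta,\min\{w,\delta\}\}$. The two expected risks have derivatives

$$f_0(w)=2\mu(w-\delta),\qquad f_1(w)=f_0(w)+a+bw+M\chi(w).$$

Both $f_0'$ and $f_1'$ are $M$-Lipschitz and take values in $[\mu,4\mu]$, so A1 and A4 hold. The root of $f_0$ is $\delta$. Since $f_1(0)<0$ and

$$h:=f_1(\delta)=a+b\delta+\tfrac12M\delta^2>0,$$

the root of $f_1$ lies in $(0,\delta)$, at distance at least $h/(4\mu)$ from $\delta$.

In problem $l\in\{0,1\}$, let the sample losses have derivatives

$$F_i'(w)=f_l(w)+v\,\xi_i\cos(\sigma w/v)+v\,\zeta_i\sin(\sigma w/v),$$

where the $\xi_i$ and $\zeta_i$ are independent standard normal variables. Then A2 and A3 hold with equality. At $w=0$, the sample gradients are $f_l(0)+v\xi_i$ and the sample Hessians are $f_l'(0)+\sigma\zeta_i$. These are independent even when the batches overlap.

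The Kullback-Leibler divergence between the two laws of the observations is at most $\frac18+\frac18$. By Pinsker's inequality, their total variation distance is below $\frac12$. Integrating the triangle inequality against the minimum of the two laws shows that the two expected errors sum to at least $h/(8\mu)$. One of them is therefore at least $h/(16\mu)$, which is the stated bound. ∎
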